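# Ruling Out Degree Violation One in Goemans' Matroid Rounding for Bounded Degree Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans' algorithm for the minimum bounded degree spanning tree problem rounds an LP extreme point $x^*$ by intersecting the graphic matroid with a second matroid whose polytope contains $x^*$. It exceeds the degree bounds by at most two. Chestnut, Nägele and Zenklusen refuted a conjecture that would have supplied a better partition matroid, and asked whether some other matroid reduces the violation to one. We give a negative answer. For every uniform degree bound $D\geq 3$, we construct an extreme point such that every matroid whose polytope contains it has an independent spanning tree of maximum degree at least $D+2$. For the same bounds, we show that no rule choosing a matroid on the support of $x^*$ without further access to the costs guarantees both optimal cost and violation one.

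## 1 Introduction

An instance of the minimum bounded degree spanning tree (MBDST) problem consists of a graph $G=(V,E)$, costs $c\in\mathbb R^E$ and bounds $d\colon V\to\mathbb Z_{>0}$. The goal is a cheapest spanning tree in which each vertex $v$ has degree at most $d(v)$. Since feasibility alone is NP-hard to decide, one looks for trees that cost no more than the optimum and exceed the bounds only slightly.

Without costs, Fürer and Raghavachari [5] achieved a violation of one. With costs, Goemans [6] achieved two by matroid intersection, and Singh and Lau [10] achieved one by iterative relaxation. Iterative methods have since been extended in many directions (see, for example, [11, 7, 1]). This paper concerns the limits of Goemans' method.

The method starts from the polytopes

$$
\begin{aligned}
P_{ST}(G)&:=\{x\in\mathbb R^E_{\geq0}\mid x(E)=|V|-1,\ x(E[S])\leq|S|-1\ \ \forall\,\emptyset\neq S\subseteq V\},\\
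P_{BDST}(G,d)&:=\{x\in P_{ST}(G)\mid x(\delta(v))\leq d(v)\ \ \forall v\in V\},
\end{aligned}
$$

where $E[S]$ consists of the edges with both ends in $S$, and $\delta(v)$ of the edges at $v$. Writing $P(M)$ for the independent set polytope of a matroid $M$, it has three steps.

1. Find an extreme point $x^*$ of $P_{BDST}(G,d)$ that minimises $c$.
2. Choose a matroid $M_2$ on the support of $x^*$ with $x^*\in P(M_2)$.
3. Among the bases of the graphic matroid $M_1$ of the support that are independent in $M_2$, return a cheapest one.

As $P(M_1)\cap P(M_2)$ is integral [3], the output costs at most $c^\top x^*$. Goemans takes for $M_2$ a partition matroid defined by an orientation of the support. *All* of its independent spanning trees have violation at most two. He observed that the following statement would yield a partition matroid with violation one.

**Conjecture 1** (Goemans [6]). *The support of every extreme point $x^*$ of $P_{BDST}(G,d)$ has an orientation in which, at each vertex, the values $1-x^*(e)$ of the entering edges sum to at most one.*

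Chestnut, Nägele and Zenklusen [2] disproved this, even when each value $1-x^*(e)$ may be divided between the ends of $e$. Their result excludes one way of carrying out step 2, and they left open whether a different matroid $M_2$ achieves violation one. We exclude all matroids, even if $M_1$ may be strengthened as well.

**Theorem 2.** *For every integer $D\geq3$, there are a simple graph $G=(V,E)$ and an extreme point $x^*$ of $P_{BDST}(G,D)$ with support $E$ such that the following holds. Let $M_1$ be the graphic matroid of $G$, or any matroid on $E$ whose bases are spanning trees of $G$. Let $M_2$ be any matroid on $E$. If $x^*\in P(M_1)\cap P(M_2)$, then some basis of $M_1$ that is independent in $M_2$ has a vertex of degree at least $D+2$.*

Thus Goemans' partition matroid already has the best worst-case violation possible in step 2. In contrast, [10] and a separation argument show that $x^*$ is a convex combination of trees with violation at most one.

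One might try to drop the requirement $x^*\in P(M_2)$ and bound the cost in another way. If $M_2$ may depend on $c$, this is trivial, because its only basis can be the tree of Singh and Lau. Otherwise it is impossible, even when the output is compared with the integral optimum.

**Theorem 3.** *For every $D\geq 3$, the graph $G=(V,E)$ and the point $x^*$ of Theorem 2 can be chosen with the following further property. Let $M_1,M_2$ be matroids on $E$ such that all bases of $M_1$ are spanning trees. Then there are metric costs on the complete graph on $V$ such that the MBDST instance with bound $D$ is feasible, $x^*$ is its unique LP optimum, and step 3 fails: it finds no tree, or it returns a tree costing more than the integral optimum, or it returns a tree of maximum degree at least $D+2$.*

The main difficulty is that a degree bound valid for all common bases need not be a rank bound in $M_2$, since the two matroids can enforce it jointly. Our instance contains many degree constraints whose purpose is to prevent this. They force a single matroid to represent the remaining constraints, which turns out to be impossible.

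From [2] we borrow the plan of working with fractional degree bounds first and then removing them by attaching auxiliary graphs. Section 2 contains the fractional construction and the matroid argument. Section 3 turns it into an extreme point with uniform bounds and proves Theorem 2. Section 4 proves Theorem 3.

We use the following notation. The base polytope of $M$ is $P_B(M)$. A *fractional tree* is a pair $(G,x)$ with $x\in P_{ST}(G)$ positive on all edges. We call $x(\delta(v))$ the *$x$-degree* of $v$, and let $\Phi(x)$ be the smallest face of $P_{ST}(G)$ containing $x$. Recall (see [9]) that $P_{ST}(G)$ is the product of the spanning tree polytopes of the blocks of $G$, and that

$$
\{y\in P_{ST}(G)\mid y(E[S])=|S|-1\}=P_{ST}(G[S])\times P_{ST}(G/S).\tag{1}
$$

Also, every face of $P_B(M)$ is the base polytope of a direct sum of minors of $M$.

## 2 A Counterexample with Fractional Degrees

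### 2.1 Constructing the Instance

Let $q:=1024$. We define a simple graph $H$ with edge weights $x$. It consists of eight blocks $H_k=(V_k,E_k)$, $k\in[8]$, which share one vertex $v_0$ and are otherwise disjoint. Each block has $q+1$ *terminals*, one of which is $v_0$. The set $R_k$ of edges between terminals of $H_k$ consists of the following.

- There is a triangle on terminals $v_0,u_k,u_k'$. The edges $t_k=v_0u_k$ and $t'_k=v_0u'_k$ have weight $\frac1{16}$, and $h_k=u_ku'_k$ has weight $\frac{15}{32}$.
- There are an edge $p_k$ at $u_k$ and an edge $p'_k$ at $u'_k$, both of weight $\frac{15}{32}$.
- There are *test edges* at $v_0$. For every set of three blocks we create $25$ *test bundles*. Each consists of one new edge in each of the three blocks, with weights $\frac38,\frac38,\frac14$ in any order.

Each of $p_k$, $p'_k$ and the test edges has its second end at a terminal of its own. This uses $3+2+25\binom72=530$ terminals per block, and the other terminals meet no edge of $R_k$. To complete $H_k$, add

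$$n_k:=q\,(q-x(R_k))$$

non-terminal vertices, and join each of them to all $q+1$ terminals by edges of weight $1/q$. The number $n_k$ is a positive integer.

The *bundles* of $H$ are the test bundles, the *central bundle* $\{t_k,t'_k\mid k\in[8]\}$, and the *side bundles* $\{t_k,h_k,p_k\}$ and $\{t'_k,h_k,p'_k\}$. The side bundles are located at $u_k$ and $u_k'$, respectively, and all others at $v_0$. Every bundle has weight one, and bundles located at the same vertex are disjoint. In Section 3, each bundle becomes the set of fractional edges at one vertex. Using three of its edges then means a violation of two.

**Theorem 4.** *Let $M_1,M_2$ be matroids on a set $E\supseteq E(H)$, where $M_1$ has the graphic matroid of $H$ as a direct summand. Suppose that $x$ extends to a point of $P_B(M_1)\cap P(M_2)$. Then some basis of $M_1$ that is independent in $M_2$ contains at least three edges of one bundle.*

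Before proving this, we record the purpose of the non-terminal vertices: they leave only two kinds of nearly tight rank constraints in a block.

**Lemma 5.** *The restriction of $x$ to $E_k$ lies in the relative interior of $P_{ST}(H_k)$. If $C\subseteq E_k$ has graphic rank at most $x(C)+1$, then $C$ is a matching or connects all terminals of $H_k$.*

*Proof.* Let $\emptyset\ne S\subseteq V_k$ contain $a$ terminals and $b$ other vertices. Its slack is

$$
s(S):=|S|-1-x(E_k[S])=\bigl(a-1-x(R_k[S])\bigr)+b\left(1-\tfrac aq\right).
$$

If $a=q+1$, then $s(S)=(n_k-b)/q$, which is zero for $S=V_k$ and positive otherwise. If $a=0$, then $s(S)=b-1$.

Now let $1\leq a\leq q$. All edges of $R_k$ weigh at most $\frac{15}{32}$. The only cycle in $R_k$ is the triangle, and $t_k,t'_k$ together weigh less than $\frac{15}{32}$. Hence $x(R_k[S])\leq\frac{15}{32}(a-1)$, and

$$s(S)\geq\tfrac{17}{32}(a-1)+b\left(1-\tfrac aq\right).$$

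Checking $a=1$, $a=2$ and $a\geq3$, we see that this is positive if $|S|\geq2$, and larger than one if $|S|\geq3$. Thus all nontrivial inequalities of $P_{ST}(H_k)$ are strict at $x$, which proves the first claim.

The rank of $C$ minus $x(C)$ is at least the sum of $s(S)$ over the components $S$ of $(V_k,C)$. If it is at most one, then any component with three or more vertices contains all terminals. □

### 2.2 Certifying Degree Bounds

For the rest of Section 2, assume that $M_1,M_2$ are a counterexample to Theorem 4, and denote the extended point by $x$ as well. Let $r$ be the rank of $M_1$. After truncating $M_2$ to rank $r$, we have $x\in P_B(M_1)\cap P_B(M_2)$. So common bases exist [3], and each contains at most two edges of every bundle. Let $r_1,r_2$ be the rank functions.

A *certificate* is a pair $\sigma=(A,B)$ with $B\subseteq A\subseteq E$. It *covers* the elements of $A\setminus B$, and its *value* is the integer

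$$\kappa(\sigma):=r_2(A)+r_1(E\setminus B)-r.$$

Since $x(E)=r$, we have

$$
\kappa(\sigma)-x(A\setminus B)=\bigl(r_2(A)-x(A)\bigr)+\bigl(r_1(E\setminus B)-x(E\setminus B)\bigr),\tag{2}
$$

and both brackets are non-negative. In particular, values are non-negative, and a certificate covering an edge of $H$ has value at least one.

For $\tau=(A',B')$, put $\sigma\vee\tau:=(A\cup A',B\cup B')$ and $\sigma\wedge\tau:=(A\cap A',B\cap B')$. Submodularity of the rank functions gives

$$
\kappa(\sigma\vee\tau)+\kappa(\sigma\wedge\tau)\leq\kappa(\sigma)+\kappa(\tau).\tag{3}
$$

Call $\sigma$ *regular* if each $R_k$ is contained in $B$ or disjoint from $B$. In this case, let $I(\sigma):=\{k\in[8]\mid R_k\subseteq B\}$. The operations $\vee$ and $\wedge$ preserve regularity and act on $I$ as union and intersection. We will use the following immediate facts about regular certificates $\sigma,\tau$.

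$(*)$ If $\tau$ covers $e\in R_k$, then $k\notin I(\tau)$. Moreover, $e$ is covered by $\sigma\wedge\tau$ if $k\in I(\sigma)$, and by $\sigma\vee\tau$ if $k\notin I(\sigma)$.

**Lemma 6.** *For every bundle $F$, there is a family of regular certificates of total value at most two that together cover $F$.*

*Proof.* We use Frank's weight splitting theorem [4]: if two matroids have a common basis, then every $w\in\mathbb Z^E$ can be written as $w_1+w_2$ with $w_1,w_2\in\mathbb Z^E$, such that the maximum $w$-weight of a common basis is the sum over $i=1,2$ of the maximum $w_i$-weight of a basis of $M_i$.

Apply this to the incidence vector of $F$, and let the positive integer $L$ bound all entries of $w_1,w_2$ in absolute value. By the greedy algorithm, the maximum $w_i$-weight of a basis of $M_i$ is

$$-Lr+\sum_{j=1-L}^{L}r_i(\{e\mid w_i(e)\geq j\}).$$

For $1-L\leq j\leq L$, let $A_j:=\{e\mid w_2(e)\geq j\}$ and $B_j:=\{e\mid w_1(e)\leq-j\}$. Then $(A_j,B_j)$ is a certificate covering exactly $\{e\in F\mid w_2(e)=j\}$. As $E\setminus B_j=\{e\mid w_1(e)\geq1-j\}$, the values of these certificates sum to the maximum number of edges of $F$ in a common basis, which is at most two.

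The covered sets partition $F$, and $x(F)=1$. Therefore the left-hand side of (2) is at most one for each of these certificates $(A,B)$. Each block of $H$ gives a direct summand of $M_1$, so every set $C:=E_k\setminus B$ satisfies $r_1(C)\leq x(C)+1$. We make $(A,B)$ regular one block at a time, using Lemma 5.

If $C$ connects all terminals, remove $R_k$ from $B$. This leaves $r_1(E\setminus B)$ unchanged, and covered edges remain covered.

Otherwise $C$ is a matching. Let $X:=R_k\setminus B$, and add $X$ to both $A$ and $B$. Then $r_1(E\setminus B)$ drops by $|X|$, while $r_2(A)$ grows by at most $|X\setminus A|$. So the value drops by at least the number of edges that cease to be covered. For each such edge $e$, add the regular certificate $(\{e\},\emptyset)$, of value one, to the family.

Neither modification increases the total value or affects another block. □

### 2.3 Reducing to a Single Matroid

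We now use the test bundles to restrict the sets $I(\sigma)$ of certificates of small value.

**Lemma 7.** *Let $i,j,k\in[8]$ be distinct, and let $\sigma,\sigma'$ be regular certificates with*

$$i\in I(\sigma),\quad j\notin I(\sigma),\qquad i,j\in I(\sigma'),\quad k\notin I(\sigma').$$

*Then $\kappa(\sigma)+\kappa(\sigma')>6$.*

*Proof.* We begin with an observation. Let $\rho$ be regular and $l\notin I(\rho)$. Let $\tau_1,\dots,\tau_m$ be regular certificates covering distinct edges $f_1,\dots,f_m\in R_l$, respectively. Suppose that each $\tau\in\{\tau_1,\dots,\tau_m\}$ satisfies

$$
\kappa(\rho'\wedge\tau)\geq\kappa(\tau)\quad\text{for all regular }\rho'\text{ with }I(\rho')\supseteq I(\rho).\tag{4}
$$

Applying (3) repeatedly shows that $\rho\vee\tau_1\vee\dots\vee\tau_m$ has value at most $\kappa(\rho)$. By $(*)$, this certificate covers $f_1,\dots,f_m$. Hence (2) gives

$$x(f_1)+\dots+x(f_m)\leq\kappa(\rho).$$

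Consider the $25$ test bundles of the blocks $i,j,k$. Write such a bundle as $\{e_i,e_j,e_k\}$, with $e_l\in R_l$. Call it *special* if some regular certificate $\tau$ of value one covers both $e_i$ and $e_j$.

For a special bundle, $\tau$ satisfies (4) with $\rho=\sigma$, because $\rho'\wedge\tau$ covers $e_i$. By the observation, the edges $e_j$ of the special bundles weigh at most $\kappa(\sigma)$ in total.

For any other bundle, we find a regular $\tau$ that covers $e_k$ and satisfies (4) with $\rho=\sigma'$. Lemma 6 leaves two cases.

- One certificate $\tau$ of value at most two covers the bundle. Then $\rho'\wedge\tau$ covers $e_i$ and $e_j$. It has value at least two, since the bundle is not special.
- Two certificates of value one cover the bundle. One of them, $\tau$, covers at least two of its edges. As the bundle is not special, these are $e_k$ and one of $e_i,e_j$. The latter edge is covered by $\rho'\wedge\tau$, which thus has value at least one.

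So the edges $e_k$ of the non-special bundles weigh at most $\kappa(\sigma')$ in total. Every test edge weighs at least $\frac14$, and therefore $\kappa(\sigma)+\kappa(\sigma')\geq\frac{25}4$. □

**Lemma 8.** *There is a set $J\subseteq[8]$ with $|J|=4$ such that every regular certificate $\tau$ of value at most two satisfies $J\subseteq I(\tau)$ or $J\cap I(\tau)=\emptyset$.*

*Proof.* We may assume that some regular $\sigma$ of value at most two has $\emptyset\neq I(\sigma)\neq[8]$, as otherwise any $J$ works. Choose $J$ inside $I(\sigma)$ or inside its complement. Suppose that $\tau$ violates the claim, so there are $a\in J\cap I(\tau)$ and $b\in J\setminus I(\tau)$.

If $J\subseteq I(\sigma)$, apply Lemma 7 to the pair $\tau,\sigma$ and the indices $a,b,k$, where $k\notin I(\sigma)$. Otherwise, apply it to the pair $\sigma,\sigma\vee\tau$ and the indices $i,a,b$, where $i\in I(\sigma)$. The two values sum to at most four in the first case, and by (3) to at most six in the second. Both contradict Lemma 7. □

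*Proof of Theorem 4.* Fix $J$ as in Lemma 8, and let $R:=\bigcup_{k\in J}R_k$. For $X\subseteq R$, define

$$\psi(X):=\min\{\kappa(\sigma)\mid\sigma\text{ is regular, covers }X,\text{ and }I(\sigma)\cap J=\emptyset\}.$$

The certificate $(X,\emptyset)$ and (2) show that $x(X)\leq\psi(X)\leq|X|$. The function $\psi$ is integral and monotone. If $\sigma$ and $\tau$ are admissible for $X$ and $Y$, then $\sigma\vee\tau$ and $\sigma\wedge\tau$ are admissible for $X\cup Y$ and $X\cap Y$. So $\psi$ is submodular by (3), and it is the rank function of a loopless matroid $N$ on $R$.

Every bundle $F$ satisfies $\psi(F\cap R)\leq2$. Indeed, take the certificates from Lemma 6 that cover an edge of $F\cap R$. By $(*)$ and Lemma 8, their sets $I$ avoid $J$. Combining them with $\vee$ gives an admissible certificate for $F\cap R$ of value at most two.

In particular, $Z:=\{t_k,t'_k\mid k\in J\}$ has rank at most two in $N$, and $x(Z)=\frac12$. For each $k\in J$, we choose a set $X_k\subseteq\{h_k,p_k,p_k'\}$ as follows.

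- If $Z$ spans $h_k$, let $X_k:=\{h_k\}$. This set has weight $\frac{15}{32}$ and does not raise the rank of $Z$.
- Otherwise, $\{t_k,h_k\}$ and $\{t'_k,h_k\}$ are independent. The side bundles have rank at most two, so these pairs span $p_k$ and $p'_k$, respectively. Let $X_k:=\{h_k,p_k,p'_k\}$. This set has weight $\frac{45}{32}$ and raises the rank of $Z$ by one.

In both cases, the weight of $X_k$ exceeds the rank increase by at least $\frac{13}{32}$. By submodularity, $X:=Z\cup\bigcup_{k\in J}X_k$ satisfies

$$x(X)-\psi(X)\geq\tfrac12-2+4\cdot\tfrac{13}{32}=\tfrac18.$$

This contradicts $x(X)\leq\psi(X)$. □

## 3 Obtaining Uniform Integral Degree Bounds

Given a fractional tree $(G,x)$, we say that a vertex set $W$ *pins* $x$ if $x$ is the only point $y\in\Phi(x)$ with $y(\delta(v))=x(\delta(v))$ for all $v\in W$.

### 3.1 Turning Bundles into Vertices

At each vertex $v$ of $H$, divide $\delta(v)$ into classes: the bundles located at $v$, and a singleton for every other edge. At $v_0$, add one empty class. Replace $v$ by a tree of maximum degree at most three whose leaves correspond to the classes, and give its edges weight one. Reattach both ends of each edge of $H$ to the leaves of its classes.

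Call the resulting simple weighted graph $(G_0,x_0)$. Let $v_F$ be the vertex of the bundle $F$, and let $o$ be the vertex of the empty class. All $x_0$-degrees are dyadic rationals and at most three. Each $v_F$ has $x_0$-degree two, and $o$ is a leaf of $G_0$.

**Lemma 9.** *The pair $(G_0,x_0)$ is a fractional tree, and $\Phi(x_0)$ is $P_{ST}(H)$ with all new edges fixed to one. The vertex set of $G_0$ pins $x_0$.*

*Proof.* Contracting the inserted trees gives $H$, so the first statement follows from (1) and Lemma 5.

Let $y\in\Phi(x_0)$ have the same degrees as $x_0$. Then $y$ agrees with $x_0$ on every edge that forms a singleton class at one of its ends. This leaves only the edges $t_k,t_k',h_k$. The side bundles determine $y(t_k)+y(h_k)$ and $y(t'_k)+y(h_k)$. The equation $y(E_k)=|V_k|-1$ determines $y(t_k)+y(t'_k)+y(h_k)$. Hence $y=x_0$. □

### 3.2 Removing Fractional Degrees

A fractional tree $(G',x')$ *extends* a fractional tree $(G,x)$ if $G$ is an induced subgraph of $G'$ and $x'$ restricts to $x$. By (1), $\Phi(x')$ is then the product of $\Phi(x)$ and a face of $P_{ST}(G'/V(G))$.

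The next lemma plays the role of [2, Lemma 3 and Theorem 4]. We use different auxiliary graphs in order to keep degrees at most three and make all of them integral.

**Lemma 10.** *There is an extension $(G_1,x_1)$ of $(G_0,x_0)$, with $G_1$ simple, such that all $x_1$-degrees lie in $\{1,2,3\}$, the vertex set of $G_1$ pins $x_1$, and no new edge meets a vertex $v_F$.*

*Proof.* We maintain an extension $(G,x)$ with dyadic degrees at most three, a set $W$ that pins $x$, and a vertex $o$ with $y(\delta(o))=1$ for all $y\in\Phi(x)$. We start with $(G_0,x_0)$, $W=V(G_0)$, and the leaf $o$ above.

Suppose that the degree of some $u\in W$ has fractional part $s>0$. Add vertices $w,w',z$ and five edges with weights

$$x'(ww')=1,\qquad x'(uw)=x'(w'z)=1-s,\qquad x'(ow')=x'(oz)=s.$$

Apply (1) successively to $V(G)$, to $\{w,w'\}$, and to their union. This shows that we obtain an extension $(G',x')$, and that every $y\in\Phi(x')$ satisfies

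$$y(ww')=1,\qquad y(uw)+y(ow')=1,\qquad y(oz)+y(w'z)=1.$$

We claim that $W':=W\cup\{o,w'\}$ pins $x'$. Let $y\in\Phi(x')$ have the same degrees as $x'$ on $W'$. The degree of $w'$ gives $y(ow')+y(w'z)=1$, so $y(ow')=y(oz)$. The old edges at $o$ have total $y$-weight one, so the degree of $o$ gives $y(ow')=y(oz)=s$. Thus $y=x'$ on all new edges. As $W$ pins $x$, the same holds on the old edges.

We continue with $(G',x')$, the set $W'$, and $z$ in the role of $o$. The degree of $u$ has been rounded up. The degrees of $o,w,w',z$ are $1+2s$, $2-s$, $2$ and $1$. Hence the product of the reduced denominators of the degrees in the pinning set has been halved. After finitely many steps, all degrees in $W$ are integral.

Let $a_1,\dots,a_m$ be the vertices whose degrees are still fractional, and let $f_i:=\lceil x(\delta(a_i))\rceil-x(\delta(a_i))$. The sum of all degrees is an integer, so $\ell:=\sum_if_i$ is an integer. Divide $[0,\ell]$ into consecutive intervals of lengths $f_1,\dots,f_m$. Add vertices $b_1,\dots,b_\ell$. Whenever the $i$-th interval overlaps $[j-1,j]$ in positive length, add an edge $a_ib_j$ with this length as its weight.

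Each $b_j$ has degree one, so (1) shows that the result $(G_1,x_1)$ is an extension. Its degrees lie in $\{1,2,3\}$. The edges just added avoid $W$, so for a point of $\Phi(x_1)$ with the same degrees as $x_1$, the values on all earlier edges are determined. The added edges form a forest, since in left-to-right order each has an end not met by the previous ones. Edge weights on a forest are determined by their sums at the vertices. Therefore $V(G_1)$ pins $x_1$.

Finally, a vertex $v_F$ has integral degree and never serves as $o$, so it receives no new edge. □

### 3.3 Replacing the Graphic Matroid

To allow other choices of $M_1$, we use a result of Lucas [8] on weak maps of binary matroids. We state it in polyhedral form and include a proof.

**Lemma 11** (Lucas [8]). *Let $M$ be a binary matroid on $E$, and let $N$ be a matroid on $E$ all of whose bases are bases of $M$. Then $P_B(N)$ is a face of $P_B(M)$.*

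*Proof.* Direct sums of minors of $M$ are binary. So we may assume that no proper face of $P_B(M)$ contains $P_B(N)$, and we have to show $N=M$.

Fix a basis $T$ of $N$. For $e\in T$ and $f\notin T$, draw an arc $(e,f)$ if $T-e+f$ is a basis of $M$. Draw the reverse arc as well if $T-e+f$ is a basis of $N$. Call an arc *one-way* if its reverse is absent.

Suppose that some directed cycle contains a one-way arc, and let $C$ be a shortest such cycle. Any chord, one-way or not, would give a shorter one, so $C$ is chordless. Of its two perfect matchings, exactly one contains no one-way arc. By the unique matching lemma [9, Theorem 39.13], which says that an exchange with a unique perfect matching in the exchange graph preserves independence, $T\mathbin\triangle V(C)$ is a basis of $N$. In the standard binary representation of $M$ with respect to $T$, however, the corresponding determinant is $1+1=0$. This is a contradiction.

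Now suppose that $(e,f)$ is a one-way arc, and let $X$ be the set of elements reachable from $f$. Then $e\notin X$, and no arc leaves $X$. Hence $T\setminus X$ spans $E\setminus X$ in $M$, and $T\cap X$ spans $X$ in $N$. It follows that all bases of $N$ lie in the face $y(E\setminus X)=r_M(E\setminus X)$ of $P_B(M)$. This face misses $T-e+f$, contrary to our assumption.

So every basis of $M$ obtained by one exchange from a basis of $N$ is a basis of $N$. Since any two bases of $M$ are linked by a sequence of exchanges, $N=M$. □

*Proof of Theorem 2.* Let $V':=V(G_1)$. At each $v\in V'$, attach $D-x_1(\delta(v))$ pendant edges of weight one. Call the resulting fractional tree $(G,x^*)$, with $G=(V,E)$, and write $\Phi:=\Phi(x^*)$.

The point $x^*$ lies in $P_{BDST}(G,D)$, all degree constraints on $V'$ are tight, and $V'$ pins $x^*$. If $x^*$ is the midpoint of two points of $P_{BDST}(G,D)$, then both lie in $\Phi$ and have degree $D$ on $V'$, so both equal $x^*$. Thus $x^*$ is an extreme point.

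Let $M_\Phi$ be the matroid with base polytope $\Phi$. By Lemma 9 and the product property of extensions, it has the graphic matroid of $H$ as a direct summand. Theorem 4, applied to $M_\Phi$ and $M_2$, gives a tree $T$ in $\Phi$ that is independent in $M_2$ and contains three edges of some bundle $F$. The tree also contains the $D-1$ edges of weight one at $v_F$. Hence $\deg_T(v_F)\geq D+2$.

Finally, $P_B(M_1)$ contains $x^*$ and is a face of $P_{ST}(G)$ by Lemma 11. It therefore contains $\Phi$, and $T$ is a basis of $M_1$. □

## 4 Choosing the Costs

We keep $G$, $x^*$, $V'$ and $\Phi$ from the last proof. Let $K=(V,E_K)$ be the complete graph, and extend $x^*$ by zeros. By standard uncrossing (see [6, 10]), there is a laminar family $\mathcal L$ with

$$\Phi=\{y\in P_{ST}(G)\mid y(E[S])=|S|-1\ \ \forall S\in\mathcal L\}.$$

We may assume that $\mathcal L$ contains $V$ and all singletons. The following tree will bound the integral optimum.

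**Lemma 12.** *There is a spanning tree $T_0$ of $K$ with $\deg_{T_0}(v)=x^*(\delta(v))$ for all $v\in V$ and $|T_0\cap E_K[S]|=|S|-1$ for all $S\in\mathcal L$.*

*Proof.* Consider a non-singleton $S\in\mathcal L$, and let $S_1,\dots,S_m$ be its children in $\mathcal L$. For $v\in S$, let $g(S,v)$ be the $x^*$-weight of the edges at $v$ that join different children of $S$. By (1), the weights of the edges between children form a point in the spanning tree polytope of $G[S]$ with the children contracted. Thus $g\geq0$ satisfies

$$
\sum_{v\in S}g(S,v)=2m-2,\qquad\sum_{v\in S_i}g(S,v)\geq1,\qquad\sum_{S\ni v}g(S,v)=x^*(\delta(v))
$$

for all $S$, $i$ and $v$. The right-hand sides are integers. The rows are incidence vectors of two laminar families on the pairs $(S,v)$, so the system is totally unimodular [9, Theorem 41.11]. Let $g'$ be a non-negative integral solution.

Any $m$ positive integers with sum $2m-2$ are the degrees of a tree. For each $S$, we can therefore connect the children by a tree in which $S_i$ has degree $\sum_{v\in S_i}g'(S,v)$, and realise it in $K$ with $g'(S,v)$ edge ends at each $v$. The union of these edge sets is the desired tree. □

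*Proof of Theorem 3.* Given $\mu>0$ and $\lambda\in\mathbb R^{V'}_{>0}$, define

$$
c:=\gamma\,\chi^{E_K}-\mu\sum_{S\in\mathcal L}\chi^{E_K[S]}-\sum_{v\in V'}\lambda_v\,\chi^{\delta_K(v)}+\frac1{|V|}\,\chi^{E_K\setminus E},
$$

where $\chi$ denotes incidence vectors and $\gamma$ is large enough to make $c$ metric. For every $y\in P_{ST}(K)$,

$$
c^\top(y-x^*)=\mu\sum_{S\in\mathcal L}\bigl(|S|-1-y(E_K[S])\bigr)+\sum_{v\in V'}\lambda_v\bigl(D-y(\delta_K(v))\bigr)+\frac{y(E_K\setminus E)}{|V|}.\tag{5}
$$

On $P_{BDST}(K,D)$, all three terms are non-negative. They vanish together only at $x^*$, because $V'$ pins $x^*$. So $x^*$ is the unique LP optimum. The tree $T_0$ is feasible and costs less than $c^\top x^*+1$.

Let $\mathcal T$ be the set of bases of $M_1$ that are independent in $M_2$, and let $Q$ be the convex hull of those lying in $\Phi$. For a tree of $\mathcal T$ outside $\Phi$, the first term of (5) is at least $\mu$. Once $\lambda$ is fixed, we choose $\mu$ so large that all these trees cost at least $c^\top x^*+1$. It remains to choose $\lambda$.

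Suppose first that $x^*\notin Q$. Then no point of $Q$ has degree $D$ at all vertices of $V'$. By separation, there is $\lambda\in\mathbb R^{V'}$ with

$$\sum_{v\in V'}\lambda_v\bigl(D-\deg_T(v)\bigr)\geq1\quad\text{for all trees }T\text{ in }Q.$$

All vertices outside $V'$ are leaves of $G$, so every spanning tree $T$ of $G$ satisfies $\sum_{v\in V'}(D-\deg_T(v))=0$. We may thus add a constant to all entries of $\lambda$ to make them positive. Now every tree of $\mathcal T$, if there is any, costs at least $c^\top x^*+1$, which is more than the cost of $T_0$.

Suppose next that $x^*\in Q$. Then $x^*\in P(M_1)\cap P(M_2)$, and the proof of Theorem 2 gives a tree in $Q$ with degree at least $D+2$ at some $u\in V'$. Put $\lambda_u:=2$ and $\lambda_v:=1$ for $v\neq u$. By (5), each tree $T$ in $Q$ costs $c^\top x^*+D-\deg_T(u)$. Hence every cheapest tree of $\mathcal T$ lies in $Q$ and has degree at least $D+2$ at $u$. □

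## 5 Final Remarks

Our instance also contains an obstruction in the sense of [2]. If $U$ consists of the $17$ vertices $v_F$ of the central and side bundles, then $\sum_{e\in E[U]}(1-x^*(e))=15+\frac{17}4>|U|$. So Conjecture 1 and its fractional weakening fail already when all degree bounds equal three.

Two cases are not covered by our results. The first is the uniform bound $D=2$, to which the construction of Section 3 does not extend. The second is that of two matroids whose common bases are spanning trees although neither matroid has only spanning trees as bases. We do not know whether violation one is always attainable in either case.
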